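# A $2^{\Omega(1/\varepsilon^2)}$ Lower Bound under Gap-ETH for Approximating the Capacitated Vehicle Routing Problem on a Tree

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper presents lower bounds on the time needed to approximate capacitated vehicle routing with splittable demands on a tree. The classical edge lower bound cannot certify a ratio better than $4/3$, although an approximation scheme is now known. We show that, under the gap exponential time hypothesis (Gap-ETH), the ratio $1+\varepsilon$ requires time $2^{\Omega(1/\varepsilon^2)}$. This holds on trees of height two, even if a factor polynomial in the number of vertices and in the capacity is allowed. Under ETH the bound holds up to a polylogarithmic factor in the exponent. Without any hypothesis, the sum-of-squares relaxation of a natural integer program needs degree $\Omega(1/\varepsilon^2)$ to come within $1+\varepsilon$ of the optimum. We also show that the exponent $1/\varepsilon^2$ is attainable, up to logarithmic factors, on trees of height two and on arbitrary trees whose total demand is at most $1/\varepsilon$ vehicle loads.

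## 1 Introduction

We study how much computation an accurate vehicle routing on a tree requires. The input is a tree $T=(V,E)$ on $n$ vertices with a depot $r$, a length $w(e)\ge0$ for every edge, and a demand $D(v)\ge0$ for every vertex $v\ne r$. A tour leaves the depot, serves at most one unit of demand and comes back, and several tours may share a customer. The task, known as TREE-CVRP, is to serve all demands by tours of least total length. Demands are multiples of $1/Q$, so $Q$ is the vehicle capacity when demands are scaled to integers.

Hamaguchi and Katoh [11] obtained the ratio $1.5$ by comparison with a lower bound $LB$ that counts the vehicles needed on each edge. Asano, Katoh and Kawashima [1] improved the ratio to $(\sqrt{41}-1)/4$. They also showed that the optimum can approach $\frac43LB$ on a tree made of one edge and a star, and asked for a better lower bound. Becker [2] attained $4/3$. Mathieu and Zhou [17] then gave a $(1+\varepsilon)$-approximation whose running time is polynomial in $n$ and $Q$ for each fixed $\varepsilon$.

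However, little has been published on how the time must grow as $\varepsilon$ decreases. The problem is strongly NP-hard [11], but the direct reduction from bin packing guarantees a relative gap only of order $1/n$, and so yields at best a bound of $2^{\Omega(1/\varepsilon)}$. For the related problem of makespan scheduling, an exponent nearly linear in $1/\varepsilon$ is indeed the right answer under ETH [5, 13].

In this paper, we shall show that the exponent for TREE-CVRP is at least quadratic. Under Gap-ETH, no algorithm running in time $2^{o(1/\varepsilon^2)}(nQ)^{O(1)}$ can tell whether the optimum equals $LB$ or exceeds $(1+\varepsilon)LB$. This limits both approximation algorithms and the improved lower bounds asked for in [1]. The hard instances differ from the example of [1] only in the demands and the length of one edge. They also give an unconditional $\Omega(1/\varepsilon^2)$ bound on the degree of a sum-of-squares relaxation. We match the time bound, up to logarithmic factors in the exponent, on trees of height two and on all trees of total demand at most $1/\varepsilon$.

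The idea is to let each of about $1/\varepsilon$ vehicles verify about $1/\varepsilon$ clauses of a formula by being exactly full. If a constant fraction of the clauses must fail, then we need either one more vehicle or a split customer on a constant fraction of the vehicles. Both remedies cost a fraction $\varepsilon$ of the optimum.

Several tools come from earlier work. Marx [16] used short probabilistically checkable proofs to bound the running time of approximation schemes. Our encoding is a standard power-sum variant of the sequences of Bose and Chowla [4]. Our algorithms use clusters like those of Becker and Paul [3], the cycle cancelling of Dror and Trudeau [8], and grouping from bin packing [9, 14]. Asymptotic schemes for packing with fragmentation were given in [20].

## 2 Preliminaries

We root $T$ at $r$ and write an edge as $(u,v)$ with $u$ the parent. The subtree below $v$ is $T_v$, and its total demand is $D(T_v)$. We put $k=\lceil D(T)\rceil$, and denote the optimal cost by $OPT$ and the binary length of the input by $|I|$. A tour is identified with the subtree it traverses, and costs twice the length of that subtree. A *broom* is a tree in which $r$ has a single child $q$ and all children of $q$ are leaves. The edge $(r,q)$ is its *handle*.

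At least $\lceil D(T_v)\rceil$ tours enter $T_v$, which gives the following lemma.

**Lemma 1** ([11]) *$OPT\ge LB$, where $LB=\sum_{e=(u,v)}2w(e)\lceil D(T_v)\rceil$.*

Two tours whose loads sum to at most one can be merged at no extra cost. Hence we may assume that at most one tour has load $1/2$ or less.

**Fact 1:** Some optimal solution has at most $2k$ tours.

A *formula* is a conjunction of $M$ clauses, each with exactly three literal occurrences, in which no clause contains a variable with both signs. It is *$\gamma$-unsatisfiable* if every assignment falsifies at least $\gamma M$ clauses. GAP-SAT$(\gamma,b)$ is the problem of distinguishing satisfiable from $\gamma$-unsatisfiable formulas when each variable occurs at most $b$ times. We use the two hypotheses only through the following known statements.

**Fact 2:** (i) Under Gap-ETH [7, 15], there are constants $\gamma,b,c_0>0$ such that GAP-SAT$(\gamma,b)$ cannot be solved in time $O(2^{c_0M})$.
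(ii) Under ETH, there are constants $\gamma,b,C_0>0$ such that it cannot be solved in time $O(2^{M/\log^{C_0}M})$.

Part (ii) follows from the sparsification lemma [12] and Dinur's PCP theorem of quasi-linear size [6]. In both parts the bound on occurrences comes from the linear-size reduction of [18].

## 3 Construction of Hard Instances

We first need short integers whose sums identify their terms. Let $\nu$ and $s$ be positive integers, and call $1,\dots,\nu$ *labels*. Choose a prime $p$ with $\max\{\nu,s\}<p\le2\max\{\nu,s\}$, put $B=sp$, and define

$$h(j)=B^s+\sum_{i=1}^{s}(j^i\bmod p)\,B^{i-1}. \tag{1}$$

For a multiset $X$ of labels, let $h(X)=\sum_{j\in X}h(j)$.

If $|X|\le s$, no carry occurs in the lowest $s$ digits of this sum in base $B$. Thus $\lfloor h(X)/B^s\rfloor=|X|$, and those digits give the first $s$ power sums of $X$ modulo $p$. Since $p>s$, Newton's identities determine the polynomial $\prod_{j\in X}(z-j)$ over $\mathbb F_p$. Since $p>\nu$, this polynomial determines $X$. If instead $|X|>s$, then $h(X)\ge(s+1)B^s$, which exceeds the value of every multiset of size at most $s$. We have proved the following lemma.

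**Lemma 2** *If $X$ and $Y$ are multisets of labels with $|Y|\le s$ and $h(X)=h(Y)$, then $X=Y$.*

Now let $F$ be a formula with $M$ clauses, and let $k$ be an integer with $2\le k\le\sqrt M$. A *conflict* is a pair of occurrences of one variable with opposite signs. Suppose that $F$ has at most $\beta M$ conflicts. The labels will be the clauses and the conflicts.

For an occurrence $o$, let $R(o)$ be the set of conflicts containing $o$. The three sets $R(o)$ belonging to one clause are disjoint. For a clause $C$ and an occurrence $o$ in $C$, put

$$Y_C=\{C\}\cup\bigcup_{o'\in C}R(o'),\qquad X_o=Y_C\setminus R(o).$$

Divide the clauses into $k-1$ nonempty *groups*, each of size at most

$$m=\lceil M/(k-1)\rceil\le 4M/k.$$

Let $Z_g$ be the multiset sum of the sets $Y_C$ over the clauses of group $g$. We use (1) with $s=\max_g|Z_g|$. Notice that

$$h(X_o)+h(R(o))=h(Y_C)\qquad\text{for every } o\in C. \tag{2}$$

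The instance $T(F,k)$ is a broom with a handle of length $k$ and leaf edges of length $1$. Each leaf has an integer *size*, and its demand is its size divided by $Q$. There are two kinds of leaves.

**Light leaves:** Each occurrence $o$ has a leaf of size $h(X_o)$, and each conflict $\rho$ has a leaf of size $h(\rho)$. Let $S$ be the total size of these leaves, and set $Q=2S+1$.

**Headers:** Put $\tau_g=h(Z_g)$ for $g<k$, and $\tau_k=S-\sum_{g<k}\tau_g$. For $g=1,\dots,k$ there is a leaf of size $Q-\tau_g$, called header $g$.

Every label of $Y_C$ lies in at least two of the three sets $X_o$ with $o\in C$. Hence $0<\tau_g\le S$ for all $g$, and every header has demand strictly between $1/2$ and $1$. The light leaves together have demand less than $1/2$, and the total demand is exactly $k$. The number of leaves is $L\le k+(3+\beta)M$, so

$$LB=2(k^2+L)\le2(\beta+5)M. \tag{3}$$

The construction takes polynomial time. If each variable occurs at most $b$ times for a constant $b$, we may take $\beta=2b$, and $s\le(1+3b)m$. In that case

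$$n=O(M),\qquad \log Q=O\big((M/k)\log M\big). \tag{4}$$

## 4 Lower Bounds

We state the main theorem for every total demand of the form $\varepsilon^{-\alpha}$ with $0<\alpha\le1$. The quadratic bound is the case $\alpha=1$.

**Theorem 1** *Fix a rational $\alpha\in(0,1]$. Given $\varepsilon$ and a broom with unit leaf edges and $D(T)\le\varepsilon^{-\alpha}$, consider the problem of distinguishing $OPT=LB$ from $OPT>(1+\varepsilon)LB$.*

*(i) Under Gap-ETH, there is $c>0$ such that it cannot be solved in time $2^{c/\varepsilon^{1+\alpha}}(nQ)^{O(1)}$.*

*(ii) Under ETH, there is $C$ such that it cannot be solved in time $2^{\varepsilon^{-1-\alpha}/\log^C(1/\varepsilon)}(nQ)^{O(1)}$.*

Proof. Let $F$ be an instance of GAP-SAT$(\gamma,b)$ with $M$ large, where we may take $\gamma\le1$ rational. Construct $T(F,k)$ with $k=\lfloor M^{\alpha/(1+\alpha)}\rfloor$, and put

$$\varepsilon=\frac{\eta k}{M},\qquad \eta=\frac{\gamma}{9(\beta+5)}. \tag{5}$$

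Lemmas 3 and 4 below show that $OPT=LB$ if $F$ is satisfiable, and that $OPT\ge LB+\gamma k/4$ if $F$ is $\gamma$-unsatisfiable. By (3), $\varepsilon LB\le2\gamma k/9$, so in the second case $OPT>(1+\varepsilon)LB$.

The choice of $k$ gives

$$\varepsilon^{-\alpha}\ge(M/k)^\alpha\ge k,\qquad \varepsilon^{-1-\alpha}\le 4M/\eta^2,\qquad \log(1/\varepsilon)\ge\tfrac12\log M.$$

By (4), $\log(nQ)=O(M^{1/(1+\alpha)}\log M)$. An algorithm as in (i) with $c=c_0\eta^2/8$ would therefore solve GAP-SAT in time $2^{c_0M/2+o(M)}$. An algorithm as in (ii) with $C=C_0+1$ would solve it in time $2^{o(M/\log^{C_0}M)}$. Each contradicts Fact 2. □

A $(1+\varepsilon)$-approximate solution distinguishes the two cases. So does any lower bound $\Lambda$ with $OPT/(1+\varepsilon)\le\Lambda\le OPT$, since $\Lambda>LB$ holds only in the second. The theorem also covers the unit-demand problem of [17]: replace the demand at each leaf $v$ by $QD(v)$ customers attached by edges of length zero.

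Let us now prove the two lemmas. Suppose first that $F$ is satisfiable. Fix a satisfying assignment and choose a true occurrence $o(C)$ in each clause $C$. No two chosen occurrences form a conflict, so the sets $R(o(C))$ are pairwise disjoint.

For $g<k$, vehicle $g$ serves header $g$ and, for each clause $C$ of group $g$, the leaf $o(C)$ and the conflict leaves in $R(o(C))$. By (2) it is exactly full. Vehicle $k$ serves all remaining leaves, and it too is exactly full because the total demand is $k$. There are $k$ tours and each leaf is visited once.

**Lemma 3** *If $F$ is satisfiable, then $OPT=LB$ for $T(F,k)$.*

Next, suppose that $F$ is $\gamma$-unsatisfiable. Consider a solution with $t\ge k$ nonempty tours, in which leaf $v$ is served by $j_v$ tours. Put $\xi=\sum_v(j_v-1)$. The cost is at least

$$2(kt+L+\xi)=LB+2k(t-k)+2\xi. \tag{6}$$

**Case 1:** $t>k$. The cost is at least $LB+2k$.

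**Case 2:** $t=k$. Every vehicle is exactly full. Call a vehicle *clean* if it shares no leaf with another vehicle. At most $\sum_{v:j_v\ge2}j_v\le2\xi$ vehicles are not clean. A clean vehicle carries exactly one header, because two headers do not fit and the light leaves alone cannot fill it. Call group $g$ *good* if header $g$ is on a clean vehicle. Then at most $2\xi$ groups are not good.

Let $g$ be good. The light leaves on its vehicle have total size $h(Z_g)$. By Lemma 2, their labels add up to the multiset $Z_g$. A clause label $C$ appears once in $Z_g$ if $C$ belongs to group $g$, and does not appear otherwise. Hence the vehicle carries exactly one occurrence leaf $o(C)$ for each clause $C$ of the group, and no other occurrence leaf. Subtracting the sets $X_{o(C)}$ from $Z_g$, we see that the conflict leaves on the vehicle form the multiset sum of the sets $R(o(C))$.

Suppose that two occurrences chosen in good groups formed a conflict $\rho$. Then the whole demand of leaf $\rho$ would be served twice, by one vehicle or by two, which is impossible. Thus one assignment makes all chosen occurrences true. It falsifies at most $2\xi m$ clauses, so

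$$\xi\ge\frac{\gamma M}{2m}\ge\frac{\gamma k}{8}.$$

Combining the two cases with (6), we obtain the following lemma.

**Lemma 4** *If $F$ is $\gamma$-unsatisfiable, then $OPT\ge LB+\gamma k/4$ for $T(F,k)$.*

For one systematic way of strengthening $LB$, no hypothesis is needed. For $v\ne r$ and $1\le j\le2k$, let $z_{vj}$ indicate that vehicle $j$ reaches $v$, and let $x_{vj}$ be the amount it serves there. By Fact 1, $OPT$ is the minimum of $2\sum_j\sum_{e=(u,v)}w(e)z_{vj}$ subject to

$$\begin{gathered}
z_{vj}^2=z_{vj},\qquad z_{vj}\le z_{uj}\ \text{ for } (u,v)\in E,\ u\ne r,\qquad \sum_jz_{vj}\ge\lceil D(T_v)\rceil,\\
0\le x_{vj}\le D(v)z_{vj},\qquad\sum_jx_{vj}=D(v),\qquad\sum_vx_{vj}\le1.
\end{gathered} \tag{7}$$

A *pseudo-expectation of degree $\ell$* for a system of constraints is a linear functional $\tilde E$ on polynomials of degree at most $\ell$ with $\tilde E[1]=1$ and the following properties. For every polynomial $P$, whenever the degrees permit,

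(i) $\tilde E[Pf]=0$ for each equation $f=0$, and
(ii) $\tilde E[P^2g_1\cdots g_i]\ge0$ for any $i\ge0$ inequalities $g_1\ge0,\dots,g_i\ge0$.

Let $SOS_\ell$ be the infimum of the pseudo-expected cost for (7). This is the sum-of-squares bound, and $LB\le SOS_\ell\le OPT$ for $\ell\ge2$.

**Theorem 2** *There is $c>0$ such that, for arbitrarily small $\varepsilon$, some broom with $O(1/\varepsilon^2)$ leaves has $OPT>(1+\varepsilon)LB$ and yet $SOS_\ell=LB$ for all $2\le\ell\le c/\varepsilon^2$.*

The proof is given in Appendix A.

## 5 Approximation Algorithms

We now show that the exponent in Theorem 1 is nearly best possible for the instances it concerns. We may assume that $1/\varepsilon$ is an integer and $\varepsilon\le1/10$, and it suffices to obtain the ratio $1+O(\varepsilon)$. The first algorithm works on every tree. For $D(T)\le\varepsilon^{-\alpha}$, its exponent is $O(\varepsilon^{-1-\alpha}\log(1/\varepsilon))$.

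**Theorem 3** *On any tree, a $(1+\varepsilon)$-approximate solution can be found in time $(k/\varepsilon)^{O(k/\varepsilon)}|I|^{O(1)}$, where $k=\lceil D(T)\rceil$.*

Proof. Delete subtrees without demand, and insert edges of length zero so that each vertex has at most two children. Let $W$ be the total length, so that $OPT\ge2W$. We may assume $W>0$. Put $\lambda=\varepsilon W/k$.

**Clusters:** We cut edges in two phases. In the first, we go from the leaves upward. We cut $(u,v)$ if its length, together with that of the uncut edges of $T_v$ still connected to $v$, exceeds $\lambda$. Fewer than $k/\varepsilon$ edges are cut, and each remaining component has length at most $2\lambda$.

A *branch* at $u$ consists of a child edge of $u$ and the subtree below it. In the second phase, we cut both child edges of every vertex whose two branches both contain an edge cut in the first phase. There are fewer than $k/\varepsilon$ such vertices. The resulting components are called *clusters*, and their number is $N\le4k/\varepsilon$.

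A vertex with a cut child edge is an *exit*. Each cluster has at most one exit. Indeed, a branch containing a cut edge contains one from the first phase. The lowest common ancestor of two exits of a cluster would therefore have both child edges cut, which would separate them.

The *spine* of a cluster is the path from its top vertex to its exit, or just the top vertex if there is no exit. A spine vertex $z$ divides the cluster into an *upper part* and a *lower part*, obtained by deleting the spine edge below $z$. The lower part is empty if $z$ is the last spine vertex. The *local edges* of the upper part are all its edges, and those of the lower part are its edges off the spine. Let $c(P)\le2\lambda$ be the total length of the local edges of a part $P$.

**Algorithm:** For $i=0,\dots,2/\varepsilon$, call the last spine vertex within distance $i\varepsilon\lambda$ of the top a *candidate*. Try every choice of one candidate per cluster, and every bipartite forest between the resulting parts and $2k$ vehicles. For each trial, use a maximum flow to serve all demands, if possible, so that each vehicle serves only parts adjacent to it. Return the cheapest solution found. The number of trials is at most

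$$(2/\varepsilon+1)^N(4Nk+1)^{2N+2k}=(k/\varepsilon)^{O(k/\varepsilon)}.$$

**Analysis:** Take an optimal solution as in Fact 1. Let $K_j$ be the union of the paths from $r$ to the top vertices of the clusters reached by tour $j$. Say that the tour *passes* a cluster if it continues to a cluster below it. Inside a cluster, the edges of $K_j$ are exactly the spine if tour $j$ passes, and there are none otherwise.

In each cluster, let $z$ be the lowest spine vertex reached by a tour that does not pass, or the top vertex if there is no such tour. Divide the cluster at the first candidate $z'$ at or below $z$. The distance from $z$ to $z'$ is at most $\varepsilon\lambda$.

A tour serving the lower part passes the cluster. Hence, whenever tour $j$ serves a part $P$, the edges of $K_j$ and the local edges of $P$ connect all of $P$ to $r$. Moreover, every local edge not between $z$ and $z'$ is traversed by some tour $j$ without belonging to $K_j$. Therefore

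$$\sum_jw(K_j)+\sum_Pc(P)\le OPT/2+N\varepsilon\lambda\le OPT/2+4\varepsilon W.$$

Consider the amounts that the tours serve in the parts. By shifting them around cycles, we can make their support a forest without changing any load or adding any pair to the support. In this forest $\sum_P\max\{\deg P-1,0\}\le2k$. The algorithm tries this forest and obtains a solution of cost at most

$$2\sum_jw(K_j)+2\sum_Pc(P)\deg P\le OPT+8\varepsilon W+8k\lambda\le(1+8\varepsilon)OPT.\qquad\square$$

The next theorem shows that a larger total demand does not make brooms essentially harder.

**Theorem 4** *On a tree of height at most two, a $(1+\varepsilon)$-approximate solution can be found in time $2^{O(\varepsilon^{-2}\log^3(1/\varepsilon))}(|I|+k)^{O(1)}$.*

Proof. The branches at $r$ can be solved separately, so let $T$ be a broom with handle length $a$. Move any demand at $q$ to a new leaf at distance zero. By Theorem 3 we may assume $k>1/\varepsilon$.

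Let leaf $i$ have edge length $w_i$ and demand $d_i>0$. If each demand $d_i$ is divided into $j_i$ pieces and $t$ vehicles are used, the cost is at most $2(at+A)$, where $A=\sum_iw_ij_i$ is the *leaf cost*. By Fact 1, some optimal solution has $OPT=2(at^*+A^*)$ with $k\le t^*\le2k$.

We reform the instance by two operations.

**Operation 1:** Replace each leaf with $d_i>2/\varepsilon$ by $\lfloor\varepsilon d_i\rfloor$ leaves of the same edge length, which share its demand equally. All demands are now at most $2/\varepsilon$. A solution of the new instance gives a solution of the old one at no greater cost.

**Operation 2:** Call a leaf *large* if its demand exceeds $\varepsilon$. There are at most $k/\varepsilon$ large leaves. Sort them by nonincreasing demand and form consecutive blocks of $g=\lceil\varepsilon^4k\rceil$ leaves, the last possibly shorter. Let $d_i'$ be the smaller of $\lceil d_i\rceil$ and the first demand in the block of $i$. Then $d_i\le d_i'\le\lceil d_i\rceil\le2/\varepsilon$, and the $d_i'$ take at most $\varepsilon^{-5}+2/\varepsilon$ values.

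A *plan* gives each leaf a list of pieces whose sizes sum to at least its demand. A piece is either *loose*, with size $\varepsilon$, or *packed*, with size at most $1$. Only the packed pieces are loaded on vehicles.

A plan with $t$ vehicles yields a solution as follows. Shrink the pieces to match the demands. Then load the loose pieces one at a time, opening a new vehicle only when all loads exceed $1-\varepsilon$. The leaf cost does not increase, and the number of vehicles is at most

$$\max\{t,\ k/(1-\varepsilon)+1\}\le\max\{t,\ (1+3\varepsilon)k\}. \tag{8}$$

Put $\Delta=2/\varepsilon^2$ and $J=\varepsilon^{-1}\lceil\log_2(1/\varepsilon)\rceil$. For $\theta\in[0,1]^J$, a **$\theta$-plan** is a plan in which

(i) each large leaf $i$ has at most $\Delta$ pieces, of total size at least $d_i'$, and each other leaf has one loose piece,
(ii) each packed piece has a type $u\in\{1,\dots,J\}$ and size $\theta_u$, and
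(iii) each vehicle carries at most $1/\varepsilon$ packed pieces.

The following two lemmas are proved in Appendix B.

**Lemma 5** *In time $(1/\varepsilon)^{O(J^2)}(|I|+k)^{O(1)}$ we can list vectors $\theta$ such that one of them admits a $\theta$-plan with at most $(1+11\varepsilon)t^*$ vehicles and leaf cost at most $(1+\varepsilon)A^*$.*

**Lemma 6** *Let $\theta$ and $t\le5k$ be given. If there is a $\theta$-plan with at most $t$ vehicles and leaf cost $A$, then in time $(1/\varepsilon)^{O(J)}(|I|+k)^{O(1)}$ we can find a plan with at most $t+4\varepsilon k$ vehicles and leaf cost at most $A$.*

Apply Lemma 6 to every listed $\theta$ and every $t\le5k$, turn the plans found into solutions, and return the cheapest. By (8), one of these solutions has at most $(1+15\varepsilon)t^*$ vehicles and leaf cost at most $(1+\varepsilon)A^*$. □

## 6 Conclusions

We have shown that, under Gap-ETH, approximating TREE-CVRP within $1+\varepsilon$ takes time $2^{\Omega(1/\varepsilon^2)}$, and that the same is true of computing any lower bound of that accuracy. The exponent is correct up to logarithmic factors for trees of height two and for arbitrary trees of total demand at most $1/\varepsilon$. We have not proved a matching upper bound for deeper trees with larger demand. By Theorems 3 and 4, instances that force a higher power of $1/\varepsilon$ would need both height at least three and total demand well above $1/\varepsilon$.

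## References

[1] T. Asano, N. Katoh and K. Kawashima, A new approximation algorithm for the capacitated vehicle routing problem on a tree, *J. Combinatorial Optimization*, 5 (2001), 213-231.

[2] A. Becker, A tight 4/3 approximation for capacitated vehicle routing in trees, *Proc. of APPROX/RANDOM*, 2018.

[3] A. Becker and A. Paul, A framework for vehicle routing approximation schemes in trees, *Proc. of WADS*, 2019.

[4] R.C. Bose and S. Chowla, Theorems in the additive theory of numbers, *Comment. Math. Helv.*, 37 (1962), 141-147.

[5] L. Chen, K. Jansen and G. Zhang, On the optimality of approximation schemes for the classical scheduling problem, *Proc. of SODA*, 2014.

[6] I. Dinur, The PCP theorem by gap amplification, *J. ACM*, 54(3) (2007).

[7] I. Dinur, Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover, ECCC Report TR16-128, 2016.

[8] M. Dror and P. Trudeau, Split delivery routing, *Naval Research Logistics*, 37 (1990), 383-402.

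[9] W. Fernandez de la Vega and G.S. Lueker, Bin packing can be solved within $1+\varepsilon$ in linear time, *Combinatorica*, 1 (1981), 349-355.

[10] D. Grigoriev, Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity, *Theoretical Computer Science*, 259 (2001), 613-622.

[11] S. Hamaguchi and N. Katoh, A capacitated vehicle routing problem on a tree, *Proc. of ISAAC*, LNCS 1533, 1998.

[12] R. Impagliazzo, R. Paturi and F. Zane, Which problems have strongly exponential complexity?, *J. Computer and System Sciences*, 63 (2001), 512-530.

[13] K. Jansen, K.-M. Klein and J. Verschae, Closing the gap for makespan scheduling via sparsification techniques, *Mathematics of Operations Research*, 45 (2020).

[14] N. Karmarkar and R.M. Karp, An efficient approximation scheme for the one-dimensional bin-packing problem, *Proc. of FOCS*, 1982.

[15] P. Manurangsi and P. Raghavendra, A birthday repetition theorem and complexity of approximating dense CSPs, *Proc. of ICALP*, 2017.

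[16] D. Marx, On the optimality of planar and geometric approximation schemes, *Proc. of FOCS*, 2007.

[17] C. Mathieu and H. Zhou, A PTAS for capacitated vehicle routing on trees, *ACM Transactions on Algorithms*, 19(2) (2023), Article 17.

[18] C.H. Papadimitriou and M. Yannakakis, Optimization, approximation, and complexity classes, *J. Computer and System Sciences*, 43 (1991), 425-440.

[19] G. Schoenebeck, Linear level Lasserre lower bounds for certain $k$-CSPs, *Proc. of FOCS*, 2008.

[20] H. Shachnai, T. Tamir and O. Yehezkely, Approximation schemes for packing with item fragmentation, *Theory of Computing Systems*, 43 (2008), 81-98.

## Appendix A: Proof of Theorem 2

Write each literal as a polynomial $y_i$ or $1-y_i$. For a clause $C$ with literals $l_1,l_2,l_3$, put $f_C=(1-l_1)(1-l_2)(1-l_3)$. We use the following theorem of Schoenebeck [19] (see also Grigoriev [10]).

**Fact 3:** Fix a sufficiently large constant ratio of clauses to variables. There are $\gamma,\sigma>0$ such that, with probability tending to one, a random formula with $M$ clauses at this ratio is $\gamma$-unsatisfiable and the equations $y_i^2=y_i$, $f_C=0$ have a pseudo-expectation $\tilde E$ of degree at least $\sigma M$.

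The expected number of conflicts in such a formula is $O(M)$. By Markov's inequality, there are a constant $\beta$ and arbitrarily large formulas $F$ that have both properties and at most $\beta M$ conflicts. Take $T(F,k)$ with $k=\lfloor\sqrt M\rfloor$, and define $\varepsilon$ by (5). Then $M=\Theta(1/\varepsilon^2)$, and Lemma 4 and (3) give $OPT>(1+\varepsilon)LB$.

We express the solution of Lemma 3 by polynomials in $y$. To the three occurrences $o$ of a clause we assign the polynomials $\varphi_o$ given by

$$l_1,\qquad(1-l_1)l_2,\qquad(1-l_1)(1-l_2)l_3.$$

They sum to $1-f_C$. Substitute for the variables of (7) as follows.

- For $g<k$, put $z_{og}=\varphi_o$ if occurrence $o$ lies in group $g$, and $z_{og}=0$ otherwise. For a conflict $\rho=\{o,o'\}$, put $z_{\rho g}=z_{og}+z_{o'g}$.
- For each light leaf $v$, put $z_{vk}=1-\sum_{g<k}z_{vg}$.
- For $j\le k$, put $z_{vj}=1$ when $v$ is $q$ or header $j$.
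- Put all other $z_{vj}=0$, and put $x_{vj}=D(v)z_{vj}$ throughout.

These polynomials have degree at most three. Each $z_{vj}$ takes only the values $0$ and $1$ on the Boolean cube, because $\varphi_o\varphi_{o'}$ vanishes there for every conflict $\{o,o'\}$. Hence all equations of (7) hold on the cube. The objective becomes the constant $LB$.

By (2), the load of vehicle $g<k$ is

$$1-\frac1Q\sum_{C\text{ in group }g}h(Y_C)f_C.$$

The loads sum to $k$, so vehicle $k$ has load $1+\frac1Q\sum_Ch(Y_C)f_C$. It follows that the slack of every inequality in (7) becomes either a linear combination of the $f_C$, or a nonnegative multiple of a polynomial that is $0$ or $1$ on the cube.

Let $\ell\le\sigma M/6$, and define a functional on polynomials in $x,z$ by substituting and then applying $\tilde E$. Polynomials of degree at most $\sigma M$ that agree on the cube have the same value under $\tilde E$. This gives property (i).

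For property (ii), consider $P^2g_1\cdots g_i$ of degree at most $\ell$. If some factor $g_j$ becomes a combination of the $f_C$, the value is zero. Otherwise the product agrees on the cube with a nonnegative multiple of a square of degree at most $6\ell$, so the value is nonnegative. Thus $SOS_\ell=LB$. □

## Appendix B: Proofs of Lemmas 5 and 6

**Proof of Lemma 5:** We modify the optimal solution in four steps.

(i) For a leaf replaced in Operation 1, lay its pieces along an interval and cut them at the division points. This adds at most $\varepsilon d_i\le\varepsilon j_i$ pieces, so the leaf cost is at most $(1+\varepsilon)A^*$. Make every piece of size at most $\varepsilon$ loose. Give each leaf that is not large a single loose piece. If a leaf has more than $\Delta$ pieces, replace them by $\Delta$ loose ones. Neither these changes nor the later steps increase the leaf cost.

(ii) For each $j\le\Delta$, list the large leaves having exactly $j$ pieces, in the order of Operation 2. Each leaf $i$ takes over the pieces of the leaf $g-1$ places earlier on its list. That leaf comes no later than the first leaf in the block of $i$, so these pieces cover $d_i'$. Each of the first $g-1$ leaves of a list instead receives $\lceil d_i\rceil\le j$ pieces of size $1$ on new vehicles. We add at most $\Delta(g-1)(2/\varepsilon)\le4\varepsilon k$ vehicles, and so use $t_1\le(1+4\varepsilon)t^*$ in all.

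(iii) For $0\le l<\lceil\log_2(1/\varepsilon)\rceil$, consider the $N_l$ packed pieces with size in $(2^{-l-1},2^{-l}]$. Sort them by nonincreasing size, form blocks of $\lceil\varepsilon N_l\rceil$ pieces, and raise each size to the largest in its block. Move each piece to the position formerly occupied by the piece $\lceil\varepsilon N_l\rceil-1$ places earlier, where it fits.

The pieces left without a position have total size at most $\sum_l\varepsilon N_l2^{-l}\le2\varepsilon t_1$. Greedy packing puts them on at most $4\varepsilon t_1+1$ new vehicles. Since $1\le\varepsilon t^*$, the number of vehicles is at most

$$(1+4\varepsilon)^2t^*+\varepsilon t^*\le(1+11\varepsilon)t^*.$$

There are at most $J$ packed sizes, all greater than $\varepsilon$. Thus we have a $\theta$-plan for some $\theta$.

(iv) Fix the type, leaf and vehicle of every piece, and regard $\theta$ as a variable. The plan remains a $\theta$-plan on the nonempty polytope defined by $0\le\theta_u\le1$, one inequality $c\cdot\theta\le1$ per vehicle, and one inequality $c\cdot\theta\ge d_i'-c_0\varepsilon$ per large leaf. Here $c\in\{0,\dots,\Delta\}^J$ counts packed pieces by type, and $c_0\le\Delta$ counts loose pieces.

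Replace $\theta$ by a vertex of this polytope. It is the unique solution of $J$ equations whose coefficients lie in $\{0,\dots,\Delta\}$. Their right-hand sides lie in the known set $\{0,1\}\cup\{d_i'-c_0\varepsilon\}$, which has size $(1/\varepsilon)^{O(1)}$. There are $(1/\varepsilon)^{O(J^2)}$ such systems. We solve all the nonsingular ones and list the solutions that lie in $[0,1]^J$. □

**Proof of Lemma 6:** A *pattern* for a large leaf specifies an admissible number of loose pieces and of packed pieces of each type. A *configuration* specifies an admissible number of pieces of each type on one vehicle. There are $(1/\varepsilon)^{O(J)}$ patterns per leaf, and the same bound holds for configurations.

**Case 1:** $k\le J/\varepsilon^2$. The vector counting all packed pieces by type has entries at most $t/\varepsilon\le5J/\varepsilon^3$, so it takes $(1/\varepsilon)^{O(J)}$ values. Dynamic programming over the leaves finds the least leaf cost for each vector. Dynamic programming over the vehicles finds which vectors fit on $t$ vehicles. Together they give a cheapest $\theta$-plan with at most $t$ vehicles.

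**Case 2:** $k>J/\varepsilon^2$. Introduce a variable $x_{i\pi}\ge0$ for each large leaf $i$ and each of its patterns $\pi$, and a variable $y_c\ge0$ for each configuration $c$. Minimize the leaf cost subject to

$$\sum_\pi x_{i\pi}=1\ \text{ for all } i,\qquad \sum_cy_c\le t,\qquad \sum_{i,\pi}\pi_ux_{i\pi}\le\sum_cc_uy_c\ \text{ for } u=1,\dots,J.$$

The optimal value is at most $A$. If there are $n'$ large leaves, a basic optimal solution has at most $n'+J+1$ positive variables, including at least one for each large leaf. Hence the number of leaves with a fractional pattern, plus the number of positive $y_c$, is at most $J+1$.

Round every $y_c$ up, and keep the patterns of the integral leaves. Give each fractional leaf $\lceil d_i'\rceil\le2/\varepsilon$ pieces of size $1$ on new vehicles. No pattern of that leaf has fewer pieces, so the leaf cost does not increase. The number of vehicles grows by at most $2(J+1)/\varepsilon\le4\varepsilon k$. □
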